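# Doubling strategies and verification theorems for controlled jump processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted control problems in which the volatility and the jump measure are chosen at no cost from a set $D$, the drift is chosen separately, and policies need only be locally integrable along each path. The running cost is coercive of order $p\ge2$ in the state and the drift. We attach to $D$ a subspace $\mathcal E$, spanned by the expected gains of doubling strategies. All classical subsolutions of growth order $p$ bound the value function $V$ from below if and only if $\mathcal E=\{0\}$; otherwise $\liminf_{|x|\to\infty}V(x)/|x|=0$. If the jump measures have bounded moments, or can be reflected and scaled down, then the state can be moved along $\mathcal E$ for free, and the linear-quadratic value is given by a Riccati equation on $\mathcal E^\perp$. If, in addition, the large jumps have bounded $p$th moments, we identify $\mathcal E$ from the covariance matrices by a transience criterion that needs neither ellipticity nor rotational symmetry.

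*Keywords:* control martingale problem, strict local martingale, transience, Riccati equation.

## 1. Introduction

The martingale formulation of Hernández-Hernández, Jacka and Mijatović [9] lets a controller choose the volatility $\sigma$, the jump measure $\nu$ and the drift $\mu$ of an $\mathbb R^n$-valued process $X$. It asks only that they be locally integrable along each path. We examine what this freedom does to the infimum $V(x)$ of the cost
$$J_f=\mathbb E\int_0^\infty e^{-qt}f(X_t,\mu_t)\,dt,\qquad X_0=x.\tag{1.1}$$
Throughout, $(\sigma,\nu)$ ranges over a set $D$ and $\mu$ over a set $U$. The function $f$ is continuous and comparable to $|x|^p+|\mu|^p$, up to additive constants. As in the quadratic example of [9, Section 8.3], the choice of $(\sigma,\nu)$ is not charged for.

The main verification theorem of [9] assumes a uniform integrability condition (**UI**) for every policy, and the quadratic example is solved there over a smaller class. Is that answer still correct over the full class, and what replaces it when it is not? For $D=\{(sI,0):s\ge1\}$ we shall see that the Riccati formula is correct when $n\ge3$, whereas $V\equiv0$ when $n\le2$. The cause is a doubling strategy: the controller speeds up the noise until the state happens to come near the origin.

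Doubling strategies are classical [4, 8] and are usually excluded by an admissibility condition. There are exact tests for the martingale property of a given diffusion, such as [12], but here a whole class of processes must be tested at once. The closest result we know is Burkholder's [2]: in dimension at least three, the running maximum of a stopped Brownian motion is controlled by its final value.

For controlled processes, Peres, Popov and Sousi [13] gave a sufficient trace condition for transience, developed further in [5]. Armstrong, Sirakov and Smart [1] gave an exact criterion for uniformly elliptic diffusions. Quotient spaces also appear in the Liouville theorem of Fang, Ma and Wu [6] for degenerate Hessian equations. These works do not address the value of (1.1).

We prove the following in terms of a subspace $\mathcal E$ that depends only on $D$ and $p$.

i) *Verification.* For arbitrary $D$, the verification inequality holds with no uniform integrability or transversality assumption exactly when $\mathcal E=\{0\}$. Either $V$ grows like $|x|^p$, or it is sublinear along a sequence (Theorems 5.1 and 5.2).

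ii) *The value when verification fails.* Suppose that the jump measures have bounded moments, or that $D$ is closed under reflecting and scaling down the jumps. Then $V$ is the classical value for the cost minimised along $\mathcal E$ (Theorem 5.3). This covers every set $D$ without jumps.

iii) *Identification of $\mathcal E$.* If, in addition, the large jumps have bounded $p$th moments, then $\mathcal E$ is the smallest subspace modulo which the large covariance matrices are transient (Theorem 6.2). Degenerate and critical cases are included.

iv) *Examples.* Under the hypotheses of ii) we solve the quadratic problem over the full class. We also show that the linear threshold in i) is sharp, and that the hypotheses of ii) and iii) cannot be omitted.

The arguments rely on the action set being the same at every state. For general jump measures, $\mathcal E$ is not determined by the covariances, and we do not have an explicit formula for it.

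Sections 2 and 3 fix the notation and the model, and Section 4 introduces $\mathcal E$. The main theorems are stated in Sections 5 and 6 and applied in Section 7. All proofs are in the appendices.

## 2. Notation

Fix $p\ge2$ and $q>0$. Let $\mathcal M_p$ be the set of measures $\nu$ on $\mathbb R^n\setminus\{0\}$ with $\int|y|^2\vee|y|^p\,\nu(dy)<\infty$, with the vague topology. We write $\mathrm Hg$ for the Hessian of $g$. For $a=(\sigma,\nu)\in M_{n\times n}(\mathbb R)\times\mathcal M_p$, put
$$G^ag(x)=\tfrac12\operatorname{Tr}(\sigma^T\mathrm Hg(x)\sigma)+\int\big(g(x+y)-g(x)-y^T\nabla g(x)\big)\nu(dy),$$
$$\Sigma(a)=\sigma\sigma^T+\int yy^T\nu(dy),\qquad Q(a)=\|\sigma\|^2+\int|y|^2\vee|y|^p\,\nu(dy).$$

The norm of $L^p(\mathbb P)$ is $\|\cdot\|_p$. For a process $Y$ we set
$$\|Y\|_*^p=\mathbb E\int_0^\infty e^{-qt}|Y_t|^p\,dt.$$
For a subspace $F$, the orthogonal projection onto $F^\perp$ is $\pi_F$. The positive constants $c,C$ may change from line to line.

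## 3. Stochastic control setting

(i) *Action set.* It is a non-empty product $D\times U$, where $D\subseteq M_{n\times n}(\mathbb R)\times\mathcal M_p$ and $U\subseteq\mathbb R^n$. It need not be open. We fix $a_0\in D$ and $\mu_0\in U$.

(ii) *Noises.* A *noise* is a local martingale $M$ with $M_0=0$, on any stochastic basis, together with an adapted càdlàg $D$-valued process $a_t=(\sigma_t,\nu_t)$. We require that:

- $\int_0^tQ(a_s)ds<\infty$ a.s. for every $t$;
- the continuous part of $M$ has covariation $\int_0^\cdot\sigma_s\sigma_s^Tds$;
- the jump measure of $M$ has compensator $\nu_s(dy)ds$.

A noise is *tame* if $\int_0^tQ(a_s)ds\le C(1+t)$ for a deterministic $C$. A constant action gives a *Lévy noise*, which is tame.

(iii) *Policies.* A policy is a noise together with an adapted càdlàg $U$-valued process $\mu$. For a fixed $u\in\mathbb R^n$, the state is
$$X_t=x+\int_0^t(u+\mu_s)ds+M_t.$$
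By [9, Propositions 4.4 and 4.8] and Itô's formula, these are the admissible pairs of [9], a policy being identified with a joint law as in [9, Remark 3.2].

(iv) *Cost.* The function $f:\mathbb R^n\times U\to\mathbb R_+$ is continuous, and
$$c(|x|^p+|\mu|^p)-C\le f(x,\mu)\le C(1+|x|^p+|\mu|^p).\tag{3.1}$$
The value $V(x)$ is the infimum of $J_f$ over all policies. For a running cost $g$, let $V_g^\circ(x)$ be the infimum of $J_g$ over policies with tame noise.

**Remarks 3.1.**

i) Young's convolution inequality gives $\|\int_0^\cdot|\mu_s|ds\|_*\le(p/q)\|\mu\|_*$. Hence $J_f<\infty$ if and only if $\|\mu\|_*+\|M\|_*<\infty$.

ii) The Burkholder–Davis–Gundy and Kunita inequalities (see [11]) give, for a stopping time $\tau$,
$$\mathbb E\sup_{t\le\tau}|M_t|^p\le C\,\mathbb E\Big[\Big(\int_0^\tau Q(a_s)ds\Big)^{p/2}+\int_0^\tau Q(a_s)ds\Big].\tag{3.2}$$
In particular, $\|M\|_*<\infty$ for tame noises. We write $\tau_k=\inf\{t:\int_0^tQ(a_s)ds\ge k\}$.

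iii) A noise can be *restarted*. If $B\in\mathcal F_\tau$ is non-null and $\tau<\infty$ on $B$, then $M_{\tau+\cdot}-M_\tau$ is a noise under $\mathbb P(\cdot\mid B)$.

iv) On a product space, we may switch at stopping times between countably many noises, provided that there are a.s. finitely many switches. To *continue* a noise at a stopping time is to switch to an independent Lévy noise $N^0$ with action $a_0$.

## 4. First results: the doubling space

**Definition 4.1.** A *manoeuvre* is a pair $(M,T)$, where $M$ is a noise, $T>0$ is deterministic, and
$$\mathbb E|M_T|^p+\mathbb E\int_0^T|M_t|^pdt<\infty.$$
Its *gain* is $\mathbb EM_T$. The *doubling space* $\mathcal E$ is the linear span of all gains. We write $\pi=\pi_{\mathcal E}$.

A manoeuvre continued at $T$ satisfies $\|M\|_*<\infty$, so it can be used at finite cost. Its gain can be non-zero only if $M$ is a strict local martingale.

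**Proposition 4.2.** *If a noise satisfies $\|M\|_*<\infty$, then $\pi M$ is a martingale, and $\sup_{s\le t}|\pi M_s|\in L^p$ for every $t$.*

## 5. Control problem and verification theorems

A *subsolution* is a function $\phi\in C^2(\mathbb R^n)$ with $|\phi(x)|\le C(1+|x|^p)$ such that
$$G^a\phi+(u+\mu)^T\nabla\phi-q\phi+f(\cdot,\mu)\ge0\qquad\text{for all }(a,\mu)\in D\times U.\tag{5.1}$$
This includes the classical solutions of the Hamilton–Jacobi–Bellman (HJB) equation that have this growth. Define
$$\bar f(x,\mu)=\min_{e\in\mathcal E}f(x+e,\mu).$$
By (3.1), $\bar f$ is continuous. It depends on $x$ only through $\pi x$.

**Theorem 5.1 (Verification).** *Let $D$ be arbitrary.*

i) *If a subsolution satisfies $|\phi(x)|\le C(1+|\pi x|^p)$, then $\phi\le V$. If, moreover, $\phi$ is bounded below and equality holds in (5.1) along a policy started at $x$, then that policy is optimal and $V(x)=\phi(x)$.*

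ii) *We have $V^\circ_{\bar f}\le V\le V^\circ_f$ and $c|\pi x|^p-C\le V(x)\le C(1+|x|^p)$.*

**Theorem 5.2 (Dichotomy).** *For arbitrary $D$, the following are equivalent.*

(a) $\mathcal E=\{0\}$.

(b) *Every policy of finite cost satisfies $\sup_{s\le t}|X_s|\in L^p$ for all $t$.*

(c) $V=V_f^\circ$.

(d) *Every subsolution satisfies $\phi\le V$.*

(e) $\liminf_{|x|\to\infty}V(x)/|x|>0$.

For a given $p$, none of these properties therefore depends on $f$, $U$, $u$ or $q$.

To describe $V$ when they fail, define $\nu^{(r)}$ by $\int g\,d\nu^{(r)}=r^{-2}\int g(ry)\nu(dy)$. This multiplies the jumps by $r$ and preserves their covariance. We say that (**S**) holds if at least one of the following does:

- (**S1**) If $(\sigma,\nu)\in D$ and $0<|r|\le1$, then $(\sigma,\nu^{(r)})\in D$.
- (**S2**) $\sup_{(\sigma,\nu)\in D}\int|y|^2\vee|y|^p\,\nu(dy)<\infty$.

Neither condition restricts the volatilities.

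**Theorem 5.3 (Reduction).** *Under* (**S**), $V=V^\circ_{\bar f}$. *In particular, $V(x)=V(\pi x)$.*

## 6. Different classes of action sets

We now compute $\mathcal E$. For a subspace $F$, regard $\Sigma_F(a)=\pi_F\Sigma(a)\pi_F$ as an operator on $F^\perp$. Let $K_F$ be the compact set of all limits of
$$\frac{\Sigma_F(a_k)}{\operatorname{Tr}\Sigma_F(a_k)},\qquad a_k\in D,\quad\operatorname{Tr}\Sigma_F(a_k)\to\infty.$$
We write $K_0$ when $F=\{0\}$.

**Definition 6.1.** A compact set $K$ of positive semidefinite matrices of trace one on $\mathbb R^m$ is *transient* if it is empty, or if there is $\psi\in C^2(\mathbb R^m\setminus\{0\})$ with
$$\psi(rx)=\psi(x)+\log r,\qquad\operatorname{Tr}(\Sigma\,\mathrm H\psi(x))>0\qquad(r>0,\ x\ne0,\ \Sigma\in K).\tag{6.1}$$

The trace condition of [13] is the case $\psi(x)=\log|A^Tx|$. We also use a bound on the large jumps, which follows from (**S2**):

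- (**J**) For some $b\ge1$, $\ \sup_{(\sigma,\nu)\in D}\int_{|y|>b}|y|^p\nu(dy)<\infty$.

**Theorem 6.2.**

i) *Under* (**J**), *if $K_F$ is transient, then $\mathcal E\subseteq F$.*

ii) *Under* (**S**), *$K_{\mathcal E}$ is transient. Moreover, if $F\subseteq\mathcal E$ and $\Sigma\in K_F$ has rank at most two, then the range of $\Sigma$ lies in $\mathcal E$.*

iii) *Under* (**J**), *if $K_0$ consists of invertible matrices and is not transient, then $V$ is bounded and $\mathcal E=\mathbb R^n$.*

*In particular, under* (**J**) *and* (**S**), *$\mathcal E$ is the smallest subspace $F$ for which $K_F$ is transient.*

Part ii) rests on an alternative for Gaussian walks. A *$K$-walk* is a sequence $S_j=\xi_1+\dots+\xi_j$, with $S_0=0$, generated as follows. Given $\xi_1,\dots,\xi_{j-1}$, a Borel rule with countably many values either stops the walk, or selects $\Gamma_j\in(0,\infty)K$ and draws $\xi_j$ from $N(0,\Gamma_j)$. The walk must stop almost surely, and $S_\infty$ denotes its final value.

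**Proposition 6.3.** *Let $K$ be a compact set of positive semidefinite matrices of trace one. If $K$ is not transient, then some $K$-walk has $S_\infty\in L^p$ and $\mathbb ES_\infty\ne0$.*

**Remark 6.4.** Part iii) covers finitely many fixed, compactly supported jump measures with invertible covariances and controlled intensities. When (**S**) fails and $K_0$ contains singular matrices, we do not know whether (**J**) and $\mathcal E=\{0\}$ force $K_0$ to be transient.

## 7. Applications

### 7.1. Example 1 (Quadratic control)

Let $p=2$, $U=\mathbb R^n$ and $f(x,\mu)=x^T\Lambda x+\mu^T\Theta\mu$, with $\Lambda,\Theta$ positive definite. On $\mathcal E^\perp$, put $\bar\Lambda=(\pi\Lambda^{-1}\pi)^{-1}$ and $R=\pi\Theta^{-1}\pi$. The Riccati equation $BRB+qB=\bar\Lambda$ on $\mathcal E^\perp$ has the positive definite solution
$$B=R^{-1/2}\Big[\big(R^{1/2}\bar\Lambda R^{1/2}+\tfrac{q^2}4I\big)^{1/2}-\tfrac q2I\Big]R^{-1/2}.$$
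Set
$$\mathbf c=2B\bar\Lambda^{-1}B\pi u,\qquad d=\frac1q\Big(u^T\mathbf c-\tfrac14\mathbf c^TR\mathbf c+\inf_{a\in D}\operatorname{Tr}\big(B\Sigma_{\mathcal E}(a)\big)\Big).$$

**Theorem 7.1.** *If* (**S**) *holds or $\mathcal E=\{0\}$, then*
$$V(x)=(\pi x)^TB(\pi x)+\mathbf c^Tx+d.\tag{7.1}$$
*For arbitrary $D$, the formula of [9], which is (7.1) computed with $\pi=I$, equals $V$ if and only if $\mathcal E=\{0\}$.*

When $\mathcal E=\mathbb R^n$, (7.1) reads $V\equiv0$.

### 7.2. Example 2 (Controlled covariance)

**Proposition 7.2.** *Assume* (**J**) *and* (**S**).

i) *Let $\Sigma(D)$ be unbounded and invariant under orthogonal conjugation. If every eigenvalue of every $\Sigma\in K_0$ is less than $1/2$, then $\mathcal E=\{0\}$. Otherwise $\mathcal E=\mathbb R^n$.*

ii) *If $\Sigma(D)=\{\operatorname{diag}(s^2,s,\dots,s):s\ge1\}$, then $\mathcal E=\mathbb R^n$ for $n\le3$, and $\mathcal E=\mathbb Re_1$ for $n\ge4$.*

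iii) *If $n=3$ and $K_0$ consists of the permutations of $\frac14\operatorname{diag}(2,1,1)$, then $\mathcal E=\{0\}$, although the trace condition of [13] fails in every basis.*

Part i) and Theorem 7.1 give the example in the introduction.

### 7.3. Example 3 (Controlled jump size)

Take $n=4$, $u=0$ and $\Lambda=\Theta=I$ in Example 1, and write $x=(x_1,x')$. For $\beta>0$, let $D_\beta$ consist of the actions
$$\sigma=\sqrt s\operatorname{diag}(0,1,1,1),\qquad\nu=\tfrac12s\ell^{-\beta}(\delta_{\ell e_1}+\delta_{-\ell e_1}),\qquad s,\ell\ge1.$$

**Proposition 7.3.**

i) *Let $D=D_\beta$. If $\beta\ge1$, then $\mathcal E=\{0\}$. If $\beta<1$, then $1+V(x)$ is comparable to $1+|x_1|^\beta+|x'|^2$.*

ii) *In any dimension, let $D$ consist of the actions $\big(0,\,s\sum_{i}(\delta_{\ell v_i}+\delta_{-\ell v_i})\big)$, where $(v_i)$ is an orthonormal basis, $\ell>0$ and $s\ell^2\ge1$. Then $\mathcal E=\mathbb R^n$.*

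**Remarks 7.4.**

i) The case $\beta<1$ shows that the exponent one in Theorem 5.2(e) cannot be lowered. There $\mathcal E\ne\{0\}$ but $V$ is coercive, so Theorem 5.3 needs (**S**).

ii) For $1\le\beta<2$, $K_0$ contains $e_1e_1^T$ and so is not transient. Hence Theorem 6.2 ii) needs (**S**).

iii) In Proposition 7.3 ii), (**S1**) holds and $K_0=\{I/n\}$, which is transient for $n\ge3$. Hence Theorem 6.2 i) needs (**J**).

## Appendix A. Proofs of results in Sections 4 and 5

### A.1. Proof of Proposition 4.2

The set $\mathbb T=\{t:M_t\in L^p\}$ contains $0$ and almost every $t$. Let $s<t$ lie in $\mathbb T$, and let $B\in\mathcal F_s$ be non-null. Restarting at $s$ on $B$ gives a manoeuvre of duration $t-s$, so $\mathbb E[\pi(M_t-M_s);B]=0$. Thus $(\pi M_t)_{t\in\mathbb T}$ is a martingale.

Doob's inequality and right-continuity give $\sup_{s\le t}|\pi M_s|\in L^p$ for $t\in\mathbb T$, hence for all $t$. The local martingale $\pi M$ is therefore a martingale. ∎

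### A.2. Proof of Theorem 5.1

i) As in the proof of [9, Theorem 5.13], Itô's formula and (5.1) show that
$$e^{-qt}\phi(X_t)+\int_0^te^{-qs}f(X_s,\mu_s)ds\tag{A.1}$$
is a local submartingale. Let $J_f<\infty$. Then $\sup_{s\le t}|\phi(X_s)|$ is integrable by Proposition 4.2, so
$$\phi(x)\le J_f+e^{-qt}\mathbb E\phi(X_t).$$
The last term is integrable over $t\in\mathbb R_+$, because $\|X\|_*<\infty$. It thus tends to zero along a sequence, and $\phi(x)\le J_f$.

In the case of equality, (A.1) is a local martingale bounded below, hence a supermartingale. Letting $t\to\infty$ gives $J_f\le\phi(x)$.

ii) The inequality $V\le V_f^\circ$ is trivial, and a constant policy gives $V\le C(1+|x|^p)$. The function $\phi=\varepsilon|\pi x|^p-C$ is convex, so $G^a\phi\ge0$. By (3.1), it is a subsolution for small $\varepsilon$ and large $C$. Part i) gives the lower growth bound.

Now take a policy of finite cost. Let $M^k$ be its noise continued at $\tau_k$, which is tame, and keep the same $\mu$. By Proposition 4.2 and (3.2), $\pi M^k_t\to\pi M_t$ in $L^p$ for each $t$. Optional stopping gives
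$$\|\pi M^k_t\|_p\le\|\pi M_t\|_p+C(1+t).$$
Dominated convergence yields $\|\pi M^k-\pi M\|_*\to0$. Since $\bar f$ is continuous and $0\le\bar f\le C(1+|\pi x|^p+|\mu|^p)$, Vitali's theorem shows that the $\bar f$-costs converge. Hence $V^\circ_{\bar f}(x)\le J_{\bar f}\le J_f$. ∎

### A.3. Proof of Theorem 5.2

Proposition 4.2 and Theorem 5.1 ii) show that (a) implies (b) and (c). The first argument of A.2 gives $\phi(x)\le J_f$ for any subsolution and any finite-cost policy whose running maximum is in $L^p$. So each of (b) and (c) implies (d). The subsolution $\varepsilon|x|^p-C$ shows that (d) implies (e).

Assume (e), so that $V(x)\ge c|x|-C$. Let $(M,T)$ be a manoeuvre, continued at $T$. Put
$$B_k=\{\tau_k<T\},\qquad\Xi=1+\int_0^\infty e^{-qt}|M_t|^pdt.$$
Then $\Xi$ is integrable and $\mathbb P(B_k)\to0$.

For $z\in\mathbb Z^n$, let $B_{k,z}=B_k\cap\{M_{\tau_k}\in z+[0,1)^n\}$. If this event is non-null, restart $M$ at $\tau_k$ on it, with initial state $z$ and drift $\mu_0$. The state then satisfies $|X_t|\le|M_{\tau_k+t}|+C(1+t)$, so
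$$V(z)\,\mathbb P(B_{k,z})\le Ce^{qT}\,\mathbb E[\Xi;B_{k,z}].$$
Summing over $z$ gives $\mathbb E[|M_{\tau_k}|;B_k]\le Ce^{qT}\mathbb E[\Xi;B_k]\to0$. By (3.2),
$$0=\mathbb EM_{T\wedge\tau_k}=\mathbb E[M_T;B_k^c]+\mathbb E[M_{\tau_k};B_k]\longrightarrow\mathbb EM_T.$$
Every gain therefore vanishes, which is (a). ∎

### A.4. Preliminary results

Let $\rho$ be a law on $\mathbb R^n$ with finite $p$th moment. An *$\varepsilon$-realisation* of $\rho$ is a manoeuvre $(M,T)$, with an $\mathcal F_T$-measurable variable $\xi$ of law $\rho$, such that
$$T\le\varepsilon,\qquad\|M_T-\xi\|_p\le\varepsilon,\qquad\mathbb E\int_0^T|M_t|^pdt\le\varepsilon.$$
We call $\rho$ *free* if it has an $\varepsilon$-realisation for every $\varepsilon>0$. An independent uniform variable may be added to $\mathcal F_0$. So $\xi$ can be found whenever the law of $M_T$ is within $\varepsilon$ of $\rho$ in the Wasserstein distance $W_p$.

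**Lemma A.1.** *Under* (**S**), *$\delta_v$ is free for every $v\in\mathcal E$.*

*Proof.* By concatenation, the set of $v$ with $\delta_v$ free is closed under addition. It suffices to treat $v=\theta\,\mathbb EM_T$, where $(M,T)$ is a manoeuvre and $\theta\ne0$. Let $r=\theta/k$, with $k\ge|\theta|$ an integer.

Under (**S1**), $rM_{t/r^2}$ is a noise, with actions $(\sigma_{t/r^2},\nu^{(r)}_{t/r^2})$. Run $k$ independent copies in succession, each for time $r^2T$. The total duration is $\theta^2T/k$. The final value tends to $v$ in $L^p$, by the law of large numbers. At the start of each copy, the position has $L^p$ norm at most $|\theta|\,\|M_T\|_p$. The expected time integral of the $p$th power is therefore at most
$$2^pkr^2\Big(T|\theta|^p\|M_T\|_p^p+|r|^p\,\mathbb E\int_0^T|M_t|^pdt\Big)\longrightarrow0.$$

Under (**S2**), (3.2) shows that the purely discontinuous part of $M$ is a martingale with running maximum in $L^p$. So the continuous part has the same gain and the same integrability as $M$. Apply the preceding construction to the continuous part, using the actions $(\sigma_{t/r^2},\nu_{t/r^2})$ in each copy. Conditionally on the result, add the compensated jumps of a Poisson random measure whose intensity is prescribed by these actions. This produces a noise. By (3.2), the maximum of the added part over $[0,\theta^2T/k]$ tends to zero in $L^p$. ∎

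A *step process* is a finite sum $Z_t=\sum_{j\le m}\zeta_j\mathbf 1_{\{t\ge t_j\}}$, with $0\le t_1<\dots<t_m$, where $\zeta_j$ is $\mathcal F_{t_j}$-measurable and takes finitely many values in $\mathcal E$.

**Lemma A.2.** *Assume* (**S**). *Let $N$ be a tame noise and $Z$ a step process. On a product extension there are noises $M^\varepsilon$ such that, as $\varepsilon\to0$,*
$$\|M^\varepsilon-N-Z\|_*\to0,\qquad\|M^\varepsilon_t-N_t-Z_t\|_p\to0\quad(t>t_m).$$

*Proof.* Let $\varepsilon$ be smaller than the gaps between the $t_j$. On $\{\zeta_j=v\}$, switch at $t_j$ to an independent $\varepsilon$-realisation $(M^{j,v},T_v)$ of $\delta_v$. Switch back to the increments of $N$ at $t_j+T_v$. Then $M^\varepsilon_t-N_t-Z_t$ is a sum of finitely many terms
$$\mathbf 1_{\{\zeta_j=v,\ t\ge t_j\}}\Big[\big(M^{j,v}_{(t-t_j)\wedge T_v}-v\big)-\big(N_{t\wedge(t_j+T_v)}-N_{t_j}\big)\Big].$$
The first bracket tends to zero in both senses, by the definition of a realisation. The second is bounded by $\sup_{s\le\varepsilon}|N_{t_j+s}-N_{t_j}|$, which tends to zero in $L^p$. ∎

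### A.5. Proof of Theorem 5.3

By Theorem 5.1, we need only show that $V\le V^\circ_{\bar f}$. Take a policy with tame noise and $J_{\bar f}<\infty$. Since $\bar f\ge c|\mu|^p-C$, we have $\|\mu\|_*+\|X\|_*<\infty$.

Fix $\delta\in(0,1)$ and a dense sequence in $\mathcal E$. Let $Z_t$ be the first term of the sequence for which
$$f(X_t+Z_t,\mu_t)\le\bar f(X_t,\mu_t)+\delta.$$
The process $Z$ is progressively measurable, and $\|Z\|_*<\infty$ by (3.1). Hence it is a $\|\cdot\|_*$-limit of step processes. Lemma A.2 gives policies with drift $\mu$ whose states converge to $X+Z$ in $\|\cdot\|_*$. By Vitali's theorem, $V(x)\le J_{\bar f}+\delta/q$. ∎

## Appendix B. Proofs of results in Section 6

### B.1. Proof of Proposition 6.3

Walks can be stopped earlier and multiplied by non-zero real numbers. They can be concatenated, the second walk being chosen from a countable family according to the outcome of the first. Conditionally on its first $j$ steps, the remainder of a walk is a.s. a walk.

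Let $W$ be the set of vectors that are limits in probability of final values of walks. It is a subspace. Put $\Pi=\pi_W$.

*Step 1. There is $\varepsilon_0\in(0,1)$ such that every walk satisfies*
$$\mathbb P(|x+\Pi S_\infty|>\varepsilon_0|x|)\ge\varepsilon_0,\qquad x\in W^\perp\setminus\{0\}.\tag{B.1}$$

Otherwise, scaling and compactness give a unit vector $v\in W^\perp$ and walks with $\Pi S_\infty\to v$ in probability. Follow each of them by a walk that approximately cancels $(I-\Pi)S_\infty\in W$, choosing its target in a countable dense subset of $W$. This shows that $v\in W$, a contradiction.

*Step 2. If $W\ne\{0\}$, the required walk exists.*

Apply (B.1) at the first $j$ with $|\Pi S_j|>\delta$. For every walk and every $\delta>0$, this gives
$$\varepsilon_0\,\mathbb P\big(\max_j|\Pi S_j|>\delta\big)\le\mathbb P(|\Pi S_\infty|>\varepsilon_0\delta).\tag{B.2}$$

Given $w\in W$, choose a walk with $\mathbb P(|S_\infty-w|>\varepsilon_0\delta)\le\varepsilon_0/4$. Splitting a Gaussian step into $k$ independent, identically distributed pieces multiplies its contribution to $\mathbb E\sum_j|\xi_j|^{2p}$ by $k^{1-p}$. So, without changing the final law, we may assume that this expectation is at most $\delta^{2p}$. Now stop the walk as soon as $|\Pi S_j|>\delta$. The overshoot is at most $\max_j|\xi_j|$. By (B.2), the stopped walk satisfies
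$$\|\Pi S_\infty\|_p\le2\delta,\qquad\mathbb P(|S_\infty-w|\le\delta)\ge\tfrac12.$$
We call it an *attempt* at $w$, and call it successful on the latter event.

Fix a unit vector $v\in W$, and make attempts until the first success. The $i$th attempt uses $\delta_i=2^{-i-3}$. If it starts from position $z$, its target lies within $1/8$ of $v-(I-\Pi)z$, in a fixed countable dense subset of $W$. The concatenation stops a.s., and
$$|(I-\Pi)S_\infty-v|\le\tfrac14,\qquad\|\Pi S_\infty\|_p\le\sum_{i\ge1}2\delta_i=\tfrac14.$$
Thus $\|S_\infty-v\|_p\le1/2$, and so $\mathbb ES_\infty\ne0$.

*Step 3. If $W=\{0\}$, there is a bounded strict subsolution.*

Let $g(x)=\min\{1,(|x|-1)^+\}$, and let $\hat g(x)=\inf\mathbb Eg(x+S_\infty)$, the infimum being over all walks. Then $\hat g$ is $1$-Lipschitz and $0\le\hat g\le g$. By (B.1), $\hat g(x)\ge\varepsilon_0$ for $|x|\ge2/\varepsilon_0$.

Take one Gaussian step, and follow it by a nearly optimal walk for a nearby rational point. This shows that
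$$\hat g(x)\le\mathbb E\hat g(x+\xi),\qquad\xi\sim N(0,s\Sigma),\ s>0,\ \Sigma\in K.\tag{B.3}$$

Put $\eta=\varepsilon_0/5$. Let $\varphi$ be the convolution of $\hat g$ with $N(0,tI)$, where $t$ is so small that $|\varphi-\hat g|\le\eta$. Then
$$0\le\varphi\le1,\qquad\varphi\le\eta\ \text{ for }|x|\le1,\qquad\varphi\ge4\eta\ \text{ for }|x|\ge2/\varepsilon_0.\tag{B.4}$$

Inequality (B.3) is preserved by convolution. Convolve first with $N(0,tI/2)$, and let $s\downarrow0$. It follows that $\operatorname{Tr}(\Sigma\mathrm H\varphi)$ is a Gaussian convolution of a continuous non-negative function. So it is either everywhere positive or identically zero. In the second case, Liouville's theorem makes $\varphi$ constant on the range of $\Sigma$, contrary to (B.4). Hence $\operatorname{Tr}(\Sigma\mathrm H\varphi)>0$ for all $\Sigma\in K$.

*Step 4. If $W=\{0\}$, then $K$ is transient.*

We glue rescaled copies of $\varphi$ by a regularised maximum, a standard device of pluripotential theory. Let $L=4/\varepsilon_0$, and set $\varphi_k(x)=k\eta+\varphi(L^{-k}x)$ for $k\in\mathbb Z$. Let $\vartheta_k$ be i.i.d., with a smooth density supported in $(0,\eta)$. For $x\ne0$, define
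$$\Psi(x)=\mathbb E\max\{\varphi_k(x)+\vartheta_k:\ L^k\le2|x|\}.$$

If $L^k/2\le|x|\le L^k$, then (B.4) gives
$$\varphi_k(x)+\vartheta_k\le(k+2)\eta<(k+3)\eta\le\varphi_{k-1}(x).$$
So an index is irrelevant near the sphere on which it becomes available. Indices more than $1+1/\eta$ below an available index are also irrelevant.

Locally, therefore, $\Psi=\Phi((\varphi_k)_{k\in I})$ for a fixed finite set $I$, where $\Phi(t)=\mathbb E\max_{k\in I}(t_k+\vartheta_k)$. The function $\Phi$ is smooth and convex, and its partial derivatives are non-negative and sum to one. By the chain rule, $\Psi$ is smooth and $\operatorname{Tr}(\Sigma\mathrm H\Psi)>0$ for $\Sigma\in K$.

Finally, $\Psi(Lx)=\Psi(x)+\eta$. Define
$$\psi(x)=\frac1\eta\int_1^L\Psi(sx)\frac{ds}s.$$
Then $r\frac{d}{dr}\psi(rx)=\eta^{-1}(\Psi(Lrx)-\Psi(rx))=1$, and (6.1) follows. A non-transient $K$ therefore has $W\ne\{0\}$, and Step 2 applies. ∎

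### B.2. Proof of Theorem 6.2 i)

We use return probabilities to bound the running maximum, following the idea of [2]. We may assume that $F\ne\mathbb R^n$. Let $(M,T)$ be a manoeuvre.

By (**J**) and (3.2), the compensated sum of the jumps larger than $b$ is a martingale with running maximum in $L^p$. Subtract it from $M$ and apply $\pi_F$. The result is a local martingale $N$ with jumps bounded by $b$, with $N_T\in L^p$, and with $\mathbb EN_T=\pi_F\mathbb EM_T$. Its covariance rate $\Gamma_t$ satisfies $\|\Gamma_t-\Sigma_F(a_t)\|\le C$. If $K_F$ is empty, then $\Gamma$ is bounded and $\mathbb EN_T=0$.

Otherwise, put $h=e^{-\alpha\psi}$, which is positive and homogeneous of degree $-\alpha$. We have
$$\mathrm Hh=-\alpha h\,(\mathrm H\psi-\alpha\nabla\psi\nabla\psi^T).$$
For small $\alpha>0$, compactness gives $\operatorname{Tr}(\Sigma\mathrm Hh(x))\le-2c|x|^{-\alpha-2}$ for all $\Sigma\in K_F$. By the definition of $K_F$,
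$$\operatorname{Tr}(\Gamma_t\mathrm Hh(x))\le(C-c\operatorname{Tr}\Gamma_t)|x|^{-\alpha-2}.$$

The Hessian $\mathrm Hh$ is continuous and homogeneous, so its oscillation on the ball $B(x,b)$ is $o(|x|^{-\alpha-2})$ as $|x|\to\infty$. By Taylor's formula, there is $r_0>2b$ such that the drift of $h(N)$ is at most $C|N_{t-}|^{-\alpha-2}$ whenever $|N_{t-}|\ge r_0$.

For $r\ge r_0$ and $L>1$, let
$$\tau=\inf\{t:|N_t|>Lr\},\qquad\tau'=\inf\{t\ge\tau:|N_t|\le r\}.$$
The process $h(N)$ is bounded on $[\tau,\tau']$. On $\{\tau\le T\}$, optional stopping gives
$$c\,r^{-\alpha}\,\mathbb P(\tau'\le T\mid\mathcal F_\tau)\le C(Lr)^{-\alpha}+CTr^{-\alpha-2}.$$
For a fixed large $L$ and all large $r$, this conditional probability is at most $1/2$. Hence
$$\mathbb P\big(\sup_{t\le T}|N_t|>Lr\big)\le2\,\mathbb P(|N_T|>r).$$
So $\sup_{t\le T}|N_t|$ is integrable and $\mathbb EN_T=0$. Every gain therefore lies in $F$. ∎

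### B.3. Proof of Theorem 6.2 ii)

**Lemma B.1.** *Assume* (**S**), *and let $F\subseteq\mathcal E$. If a $K_F$-walk has $S_\infty\in L^p$, then $\mathbb ES_\infty\in\mathcal E$.*

*Proof.* We first show that $N(0,s\Sigma)$ is free for $s>0$ and $\Sigma\in K_F$. Choose actions $a_k$ as in the definition of $K_F$, and put $t_k=s/\operatorname{Tr}\Sigma_F(a_k)\to0$. Let $N^k$ be the Lévy noise with action $a_k$. The covariance of $\pi_FN^k_{t_k}$ tends to $s\Sigma$. We can arrange that its law tends to $N(0,s\Sigma)$ in $W_p$:

- Under (**S2**), the jump part at time $t_k$ tends to zero in $L^p$, by (3.2).
- Under (**S1**), replace $\nu_k$ by $\nu_k^{(r)}$ with $r=m^{-1/2}$. The covariance is unchanged, and $N^k_{t_k}$ becomes a normalised sum of $m$ i.i.d. variables in $L^p$. The central limit theorem holds with convergence of $p$th moments [7, Section 7.5], so it suffices to take $m=m_k$ large.

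Since $|\pi_FN^k|^p$ is a submartingale,
$$\mathbb E\int_0^{t_k}|\pi_FN^k_t|^pdt\le t_k\,\mathbb E|\pi_FN^k_{t_k}|^p\to0.$$
For fixed $k$, the process $(\pi_F-I)N^k$ takes values in $\mathcal E$ and is continuous in $L^p$. It can thus be approximated in $L^p$, uniformly on $[0,t_k]$, by step processes whose jump times precede $t_k$. Lemma A.2 gives noises that approximate $\pi_FN^k$ both in $L^p([0,t_k]\times\Omega)$ and at time $t_k$. So $N(0,s\Sigma)$ is free.

Now fix $\varepsilon\in(0,1)$. Perform the $j$th step of the walk by a fresh $\varepsilon_j$-realisation $(M^j,T_j,\xi_j)$ of $N(0,\Gamma_j)$, where
$$\varepsilon_j=\varepsilon\,2^{-j}\lceil1+|S_{j-1}|\rceil^{-p}.$$
The rule of the walk is applied to the variables $\xi_j$, so they have the correct joint law. Only countably many realisations are involved. There are a.s. finitely many steps, of total duration at most $\varepsilon$. Continue the resulting noise $M$ after the last step.

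The total error $\Delta=\sum_j|M^j_{T_j}-\xi_j|$ satisfies $\|\Delta\|_p\le\varepsilon$. During step $j$, we have $|M|\le|S_{j-1}|+\Delta+|M^j|$. So the steps contribute at most $3^p(2\varepsilon+\varepsilon^{p+1})$ to $\mathbb E\int|M_t|^pdt$. From the end of the last step until time $\varepsilon$,
$$|M-S_\infty|\le\Delta+\sup_{t\le\varepsilon}|N^0_t|.$$
Thus $(M,\varepsilon)$ is a manoeuvre, and its gain tends to $\mathbb ES_\infty$ as $\varepsilon\to0$. Since $\mathcal E$ is closed, the lemma follows. ∎

If $K_{\mathcal E}$ were not transient, Proposition 6.3 and Lemma B.1 would produce a non-zero vector in $\mathcal E\cap\mathcal E^\perp$. This proves the first assertion.

If $\Sigma\in K_F$ has rank at most two, the random walk with steps $N(0,\Sigma)$ a.s. visits every ball in the range of $\Sigma$. Stop it on entering a small ball about a given point of that range, and apply Lemma B.1. ∎

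### B.4. Proof of Theorem 6.2 iii)

By compactness, $\Sigma\ge cI$ on $K_0$. For $n\ge2$ we use [1, Theorem 3]. It provides a viscosity solution of $\max_{\Sigma\in K_0}\operatorname{Tr}(\Sigma\mathrm H\Phi)=0$ on $\mathbb R^n\setminus\{0\}$, of one of two types:

- $\Phi(rx)=\Phi(x)-\log r$. In this case, put $\alpha=0$ and $\psi=-\Phi$.
- $\Phi(rx)=r^{-\alpha}\Phi(x)$, with $\alpha\ne0$ and $\alpha\Phi>0$. In this case, put $\psi=-\alpha^{-1}\log(\alpha\Phi)$.

By the Evans–Krylov theorem [3, Chapter 6], $\psi\in C^{2,\gamma}_{\mathrm{loc}}$ for some $\gamma\in(0,1)$. In both cases $\psi(rx)=\psi(x)+\log r$, so $|\nabla\psi(x)|\ge1/|x|$. Also,
$$\min_{\Sigma\in K_0}\big[\operatorname{Tr}(\Sigma\mathrm H\psi)-\alpha\nabla\psi^T\Sigma\nabla\psi\big]=0.$$
If $\alpha>0$, then $K_0$ would be transient. So $\alpha\le0$ and $\min_{K_0}\operatorname{Tr}(\Sigma\mathrm H\psi)\le0$. For $n=1$, the same inequality holds with $\psi=\log|x|$.

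We now use a Lyapunov function of Lamperti type [10]. Choose a non-negative $w\in C^2(\mathbb R^n)$ equal to $\sqrt\psi$ outside a ball. It is Lipschitz and tends to infinity. For large $|z|$,
$$\min_{\Sigma\in K_0}\operatorname{Tr}(\Sigma\mathrm Hw(z))\le-c|z|^{-2}(\log|z|)^{-3/2}.$$
The oscillation of $\mathrm Hw$ on $B(z,2\sqrt n+b)$ is $O(|z|^{-2-\gamma})$. Using (**J**) for the large jumps, we obtain, for $|y-z|\le2\sqrt n$,
$$G^aw(y)\le\tfrac12\operatorname{Tr}(\Sigma(a)\mathrm Hw(z))+C|z|^{-2-\gamma}\operatorname{Tr}\Sigma(a)+C.$$
Consequently there is $r_1$ with the following property. For every $\varepsilon>0$ and $z\in\mathbb Z^n$ with $|z|\ge r_1$, some $a_z\in D$ satisfies
$$G^{a_z}w(y)\le-\varepsilon^{-1}(1+|y|^p)\qquad\text{for }|y-z|\le2\sqrt n.$$

Construct $Y=x+M$ in stages. Let $z$ be a lattice point nearest to the current position. Stop if $|z|<r_1$. Otherwise, use $a_z$ until $Y$ leaves $B(z,2\sqrt n)$. If $T_j$ is the end of stage $j$, then $w(Y_{T_j})$ is a non-negative supermartingale, and
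$$\mathbb E\int_0^{T_j}(1+|Y_t|^p)dt\le\varepsilon w(x).\tag{B.5}$$

The sequence $Y_{T_j}$ is therefore a.s. bounded, so each path uses finitely many lattice points. A stage based at $z$ has conditional mean duration at least some $m_z>0$. By (B.5), the sum of these conditional means is a.s. finite. Hence there are a.s. finitely many stages.

Continue the noise after the last stage, and take $\mu\equiv\mu_0$. Then $J_f\le C(1+\varepsilon w(x))$, with $C$ independent of $x$ and $\varepsilon$. So $V\le C$, and Theorem 5.1 ii) gives $\pi=0$. ∎

## Appendix C. Proofs of results in Section 7

### C.1. Proof of Theorem 7.1

Let $\phi$ be the right-hand side of (7.1), and put $z=\pi x$. Minimisation over $\mathcal E$ gives $\bar f=z^T\bar\Lambda z+\mu^T\Theta\mu$. Also, $G^a\phi=\operatorname{Tr}(B\Sigma_{\mathcal E}(a))$ and
$$\min_\mu\big(\mu^T\nabla\phi+\mu^T\Theta\mu\big)=-\tfrac14\nabla\phi^TR\nabla\phi.$$
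Since $(BR+qI)B=\bar\Lambda$, we have $(BR+qI)\mathbf c=2B\pi u$. Comparing coefficients shows that $\phi$ solves the HJB equation for $\bar f$. As $\bar f\le f$, Theorem 5.1 i) gives $\phi\le V$.

Conversely, use a constant action that attains the infimum in $d$ to within $\delta$, and the linear feedback $\mu_t=-\frac12\Theta^{-1}\nabla\phi(X_t)$. The noise is tame and $\phi$ is bounded below. Itô's formula gives $J_{\bar f}\le\phi(x)+\delta/q$, so $V^\circ_{\bar f}\le\phi$. Theorems 5.2 and 5.3 now give (7.1).

Finally, if the formula with $\pi=I$ equals $V$, then Theorem 5.2(e) holds, and so $\mathcal E=\{0\}$. ∎

### C.2. Proof of Proposition 7.2

We use the identity
$$\operatorname{Tr}\big(\Sigma\,\mathrm H(\log|\cdot|)(\theta)\big)=1-2\theta^T\Sigma\theta,\qquad|\theta|=1,\ \operatorname{Tr}\Sigma=1.\tag{C.1}$$

i) By Theorem 6.2, $\mathcal E$ is invariant under the orthogonal group, so it is $\{0\}$ or $\mathbb R^n$. Averaging over that group shows that $K_0$ is transient exactly when $\log|x|$ satisfies (6.1). Now apply (C.1).

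ii) Here $K_0=\{e_1e_1^T\}$, so $F=\mathbb Re_1\subseteq\mathcal E$. For $n\ge2$, $K_F=\{I/(n-1)\}$. This set is transient if $n\ge4$, and its element has rank at most two if $n\le3$. Apply Theorem 6.2.

iii) For the $i$th matrix $\Sigma_i$, (C.1) equals $\frac12(1-\theta_i^2)$, which vanishes only at $\pm e_i$. The function $\chi(x)=-\sum_jx_j^4/|x|^4$ has Hessian $4(I-e_ie_i^T)$ at those points. By compactness, $\log|x|+\varepsilon\chi$ satisfies (6.1) for small $\varepsilon>0$.

The trace condition asks for a matrix $P=AA^T$ with
$$2\lambda_{\max}(\Sigma_i^{1/2}P\Sigma_i^{1/2})<\operatorname{Tr}(\Sigma_iP)\qquad\text{for all }i.$$
The set of such $P$ is convex and invariant under signed permutations. If it were non-empty, it would contain a multiple of $I$. But multiples of $I$ give equality. ∎

### C.3. Proof of Proposition 7.3

i) Let $M=(M^1,M')$ satisfy $\|M\|_*<\infty$. The component $M'$ is a noise for $\{(\sqrt sI_3,0):s\ge1\}$. By Propositions 7.2 i) and 4.2, it is a square-integrable martingale. The component $M^1$ is the sum of its jumps, each of size at least one, and
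$$\mathbb E\sum_{r\le t}|\Delta M^1_r|^\beta=\mathbb E\int_0^ts_r\,dr=\tfrac13\mathbb E|M'_t|^2<\infty.\tag{C.2}$$
If $\beta\ge1$, then $M^1$ has integrable variation. So $M$ is a martingale, and $\mathcal E=\{0\}$.

Let $\beta<1$, and take a policy of finite cost. The quantity
$$|x'|^2+\mathbb E|M'_t|^2=\mathbb E\Big|X'_t-\int_0^t\mu'_r\,dr\Big|^2$$
is non-decreasing in $t$. Integrating over $[1,2]$ gives $|x'|^2+\mathbb E|M'_1|^2\le CJ_f$. For $t\le1$, subadditivity gives
$$|x_1|^\beta\le|X^1_t|^\beta+\Big(\int_0^1|\mu_r|dr\Big)^\beta+\sum_{r\le1}|\Delta M^1_r|^\beta.$$
Integrating in $t$ and using (C.2), we obtain $|x_1|^\beta\le C(1+J_f)$. This proves the lower bound.

For the upper bound, take $\mu\equiv0$. If $|x_1|<1$, use $s=\ell=1$ throughout. Otherwise, use $\ell=|X^1_t|$ and $s=\ell^{2+\beta}$ until the time $\tau$ at which $X^1$ hits zero, and use $s=\ell=1$ afterwards. Before $\tau$, each jump sends $X^1$ to zero or doubles it. The level $\ell_k=2^k|x_1|$ is reached with probability $2^{-k}$, and is held for a mean time $\ell_k^{-2}$. Hence
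$$\mathbb E\int_0^\tau|X^1_t|^2dt=2,\qquad\mathbb E\int_0^\tau s_t\,dt=\sum_{k\ge0}2^{-k}\ell_k^\beta\le C|x_1|^\beta.$$
It follows that $J_f\le C(1+|x_1|^\beta+|x'|^2)$.

ii) While $Y=x+M\ne0$, choose the action so that $\ell v_1=Y$. Each jump then lands at the origin with probability $1/(2n)$. Before the $j$th jump, take $s$ so large that the mean holding time, multiplied by $1+|Y|^p$, is at most $2^{-j}$. Continue the noise on reaching the origin, and take $\mu\equiv\mu_0$. The cost is bounded independently of $x$, so $\mathcal E=\mathbb R^n$ by Theorem 5.1 ii). ∎
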